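# When Can Experimental Data Validate an Observational Study? The Exact Threshold and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounding can bias treatment effect estimates from observational data, and a randomised trial is the natural way to check them. Fawkes et al. (2025) proved that no test based on an i.i.d. trial can confirm that the bias lies in a given band at almost every covariate value. Their counterexamples violate the band on a vanishing part of the population. This leaves open whether the band can be confirmed for all but a fraction $\varepsilon$.

We settle this question with an explicit threshold $V(P)$, computed from tail means of the outcomes. If $\varepsilon\le V(P)$, no test has power above its level. This holds for adaptive trials with optional stopping, and even when the bias is known to be a polynomial. If $\varepsilon>V(P)$, validation is possible with no smoothness assumption. We also find the optimal expected trial size as the level tends to zero, including its constant, and attain it for all distributions with one procedure. The results cover a trial alone, a trial with unlimited observational records, and a trial with the observational law known exactly.

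## 1 INTRODUCTION

Randomised trials identify causal effects, but they are usually too small to describe how those effects vary between people. Observational studies are large enough, but they may be confounded. A common plan is therefore to fit the conditional average treatment effect (CATE) on observational data and use a trial to check the fit.

Fawkes et al. (2025) showed that such a check can falsify the fit but cannot validate it. Their Theorem 3.4 says that, under the null hypothesis that the bias leaves a given band somewhere, every test has power at most its level. The proof adds a narrow spike to the CATE. An analyst could reasonably ignore such spikes and ask only that the band hold for 95% of the population. The analyst could also adapt the trial as it runs, or consult the observational data again. The spike argument does not address these options.

We determine exactly what each of them achieves. Our contributions are:

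- A necessary and sufficient condition for validating a band on all but a fraction $\varepsilon$ of the population (Theorem 3.3). The theorem of Fawkes et al. is the case $\varepsilon=0$ with an i.i.d. trial. In simple examples hardness persists for every $\varepsilon<1$.
- The optimal expected number of participants, for any convex family of permitted designs (Theorem 3.4).
- A proof that smoothness without a quantitative bound changes neither answer (Corollary 3.5), and the exact limit of upper confidence bounds for a sensitivity parameter (Theorem 3.6).
- An explicit pseudo-outcome test that reaches the threshold without knowing the covariate law (Proposition 4.1).

## 2 BACKGROUND AND NOTATION

### 2.1 Notation

Covariates $X$ lie in $\mathcal X=[-M,M]^d$, which carries the uniform law $\lambda$. Outcomes lie in a known compact set $\mathcal Y\subset[-M,M]$ with extremes $y_{\min}<y_{\max}$. A unit is a triple $\xi=(S,Y(0),Y(1))$ in $\Xi=\{0,1\}\times\mathcal Y^2$, where $S$ is the treatment the unit would take outside the trial.

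A **population** $P$ is a Markov kernel $x\mapsto P_x$ giving the law of $\xi$ given $X=x$, defined up to $\lambda$-null sets. Its CATE is $\tau_P(x)=\mathbb E_{P_x}[Y(1)-Y(0)]$. The dependence between $S$ and the potential outcomes is arbitrary. There are two kinds of data.

- An observational **record** is $(X,S,Y(S))$ with $X\sim\nu$. Its law is $P_o$. We assume $\nu\ll\lambda$, and $\nu$ is known except in Section 4.
- A **design** is a function $w(x,t)\ge0$ with $\sum_{t=0}^1\int w(x,t)\,d\lambda=1$. A **participant** drawn under $w$ has $(X,T)\sim w$ and then $\xi\sim P_X$, and reveals $(X,T,Y(T))$. Its law is $P_w$.

We write $\mathrm{kl}(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws.

### 2.2 Objectives and Assumptions

Fix an observational CATE estimate $\hat\omega$ and measurable tolerances $\underline f\le\bar f$. The correction function $\hat\Delta=\tau_P-\hat\omega$ lies in $[\underline f,\bar f]$ exactly when $\tau_P$ lies in the band
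$$[a,b]=[\hat\omega+\underline f,\ \hat\omega+\bar f].$$
Since $|\tau_P|\le2M$, we may take $a,b$ bounded. The fraction of the population on which the band fails is
$$v(P)=\nu\{x:\tau_P(x)\notin[a(x),b(x)]\}.$$

We study three settings, each with a model $\mathcal E$.

- **A: trial only.** $\mathcal E$ contains all populations. This is the setting of Fawkes et al.
- **B: trial and records.** $\mathcal E$ contains all populations, and the analyst may draw any finite number of fresh records at no cost.
- **C: trial and known observational law.** The law $O_x$ of $(S,Y(S))$ given $X=x$ is known, and $\mathcal E$ contains the populations that agree with it.

The largest CATE in $\mathcal E$, denoted $\tau^+$, is attained by a population $R^+$ with $Y(1)=y_{\max}$ and $Y(0)=y_{\min}$. In setting C only the unobserved outcome $Y(1-S)$ is set this way, which gives the bound of Manski (1990). Exchanging the extremes defines $R^-$ and $\tau^-$. The band can fail from above on $G_+=\{\tau^+>b\}$ and from below on $G_-=\{\tau^-<a\}$. The largest possible value of $v$ is therefore $\varepsilon_{\max}=\nu(G_+\cup G_-)$.

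### 2.3 Related work on validation and its limits

Trials have been used to assess observational estimates (Hussain et al., 2023; Cui and Yang, 2026) and to bound confounding from below (De Bartolomeis et al., 2024). Munch and Gerds (2026) study inference on sublevel-set probabilities of the CATE under rate conditions. The closest work to ours is Fawkes et al. (2025). Following Romano (2004), they show that their null is dense in total variation. Ours generally is not.

The principle that noise cannot be distinguished from fine structure in a continuous covariate underlies Barber (2020), Shah and Peters (2020) and Müller et al. (2025). The role of weak limits in testing goes back to Le Cam and Schwartz (1960); see also Ermakov (2014). Our hardness proof uses both ideas.

Our threshold draws on partial identification. Kaji and Cao (2023) bound subgroup effects by tail means, and Kallus (2023) compares tail means of individual and conditional effects. Sakaguchi (2025) shows that observational data sharpen distributional bounds by identifying the laws of $(S,Y(t))$. The inverse of a tail mean is a buffered probability of exceedance (Mafusalov and Uryasev, 2018). Pooling a tail until its mean reaches a target is familiar from Bayesian persuasion (Kamenica and Gentzkow, 2011). Our contribution is to show that such quantities determine what can be tested about $v(P)$, although a trial with overlap point identifies $v(P)$.

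Our sample size analysis uses the sequential design viewpoint of Chernoff (1959) and the duality between betting and divergence (Grünwald et al., 2024). General results on power-one tests appear in Agrawal and Ramdas (2025), Ram and Ramdas (2026a,b), and Degenne and Serré (2026). The latter works show that the optimal rate can be smaller than the divergence to the null, and characterise it abstractly. We identify the rate for the validation problem, allowing a continuum of designs and free observational records.

## 3 THE EXACT HARDNESS OF VALIDATION

### 3.1 Testing Notation

Fix a nonempty convex set $\mathcal W$ of permitted designs. A singleton gives an ordinary trial. All designs with covariate law $\nu$ give adaptive allocation, and all designs give adaptive enrolment as well. We say $\mathcal W$ **covers** $\nu$ if some $w\in\mathcal W$ is positive in both arms at $\nu$-almost every $x$.

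A **test** proceeds in steps. Using a measurable function of the past and a random seed, it either stops, draws a participant under some $w\in\mathcal W$, or, in setting B, draws a record. We write $\psi=1$ if it stops after finitely many draws and validates the band. Its **power** at $P$ is $\mathbb P_P(\psi=1)$, and $N\le\infty$ is the number of participants it uses.

### 3.2 Setting the Testing Problem

**Definition 3.1.** Fix $0\le\varepsilon<\varepsilon_{\max}$ and $\alpha\in(0,1)$. The null hypothesis is $\mathcal Q_\varepsilon=\{Q\in\mathcal E:v(Q)>\varepsilon\}$. A test has **level** $\alpha$ if its power is at most $\alpha$ throughout $\mathcal Q_\varepsilon$.

The condition $\varepsilon<\varepsilon_{\max}$ says only that the null is nonempty.

To define the threshold, fix $P$ and $x$. Let $F_t^{-1}$ be the quantile function of $Y(t)$ under $P_x$. Let $F_{t|s}^{-1}$ be its quantile function given $S=s$, set to $y_{\min}$ if that event has probability zero. Put $\pi_o=P_x(S=1)$, and take independent $U\sim\mathrm{Unif}(0,1)$ and $S\sim\mathrm{Ber}(\pi_o)$. Define
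$$D_x=\begin{cases}
F_1^{-1}(U)-F_0^{-1}(1-U)&\text{in A},\\[2pt]
F_{1|S}^{-1}(U)-F_{0|S}^{-1}(1-U)&\text{in B},\\[2pt]
\mathbb E_{P_x}[SY(1)-(1-S)Y(0)]+(1-\pi_o)F_{1|0}^{-1}(U)-\pi_oF_{0|1}^{-1}(1-U)&\text{in C}.
\end{cases}$$
This variable has mean $\tau_P(x)$. It pairs high treated outcomes with low control outcomes as far as the setting allows. For $0<p\le1$ its tail means are
$$\mathrm{TM}_x^+(p)=\frac1p\int_{1-p}^1F_{D_x}^{-1}(u)\,du,\qquad \mathrm{TM}_x^-(p)=\frac1p\int_0^pF_{D_x}^{-1}(u)\,du.$$

**Definition 3.2.** With $\sup\emptyset=0$, let
$$r_+(x)=\mathbf 1_{G_+}(x)\sup\{p:\mathrm{TM}_x^+(p)\ge b(x)\},\qquad r_-(x)=\mathbf 1_{G_-}(x)\sup\{p:\mathrm{TM}_x^-(p)\le a(x)\}.$$
The **concealable fraction** of $P$ is
$$V(P)=\int\min\{1,\ r_+(x)+r_-(x)\}\,d\nu(x).$$

Since $\mathrm{TM}_x^\pm(1)=\tau_P(x)$, we always have $V(P)\ge v(P)$.

### 3.3 Limits on Testing

**Theorem 3.3 (Exact threshold).** In each of the settings A, B and C:

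1. If $V(P)\ge\varepsilon$, every level-$\alpha$ test has $\mathbb P_P(\psi=1)\le\alpha$.
2. If $\mathcal W$ covers $\nu$, a single level-$\alpha$ test has power one and $\mathbb E_PN<\infty$ at every $P\in\mathcal E$ with $V(P)<\varepsilon$.

To recover Theorem 3.4 of Fawkes et al., take setting A, $\varepsilon=0$ and $\mathcal W=\{w\}$, where $w$ is the density of $(X,T)$ under the given alternative. The condition $V(P)\ge0$ is automatic. At the other extreme, Section 5 gives an example with $\hat\Delta=0$ and $V(P)=1$. There a perfect estimate cannot be validated on even 1% of the population.

The proof splits $P_x$ into hidden subgroups whose mean effects lie outside the band. We then assign these subgroups to thin alternating slices of $\mathcal X$. The resulting populations belong to the null, and as the slices shrink, every event determined by finitely many draws has a probability converging to its probability under the unsplit population.

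The same set $\{V\ge\varepsilon\}$ determines the cost of validation. Define
$$I(P)=\inf_Q\ \sup_{w\in\mathcal W}\mathrm{KL}(P_w\|Q_w).\tag{1}$$
The infimum is over $Q\in\mathcal E$ with $V(Q)\ge\varepsilon$. In setting B we also require $Q_o=P_o$. We set $\inf\emptyset=\infty$.

**Theorem 3.4 (Exact sample size).** In each setting:

1. If $I(P)=0$, every level-$\alpha$ test has power at most $\alpha$ at $P$. If $I(P)>0$, every level-$\alpha$ test with power $\beta>\alpha$ at $P$ has $\mathbb E_PN\ge\mathrm{kl}(\beta,\alpha)/I(P)$.
2. There are level-$\alpha$ tests, not depending on $P$, which at every $P$ with $I(P)>0$ have power one, have finite expected size, and satisfy
$$\lim_{\alpha\downarrow0}\frac{\mathbb E_PN}{\log(1/\alpha)}=\frac1{I(P)}.$$
3. In settings A and C, suppose $I(P)>0$. Let $N^*$ be the infimum of $\mathbb E_PN$ over level-$\alpha$ tests with power one at $P$. Put $\theta=1-\varepsilon/\varepsilon_{\max}$ and $\ell=\log\frac1{\alpha\theta I(P)}$. For every $\alpha\in(0,1)$,
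$$\frac{\log(1/\alpha)}{I(P)}\le N^*\le\frac{\ell+\log(2\ell)}{I(P)}.$$

Thus, among families that cover $\nu$, adaptivity may lower the cost of validation but never moves the threshold.

The populations in our hardness proof have discontinuous CATEs. The next result shows that this is inessential.

**Corollary 3.5.** Suppose $\tau^\pm-\hat\omega$ are continuous, which in A and B just means that $\hat\omega$ is continuous. Let $\mathcal F$ be any uniformly dense subset of $C(\mathcal X)$. Theorems 3.3 and 3.4 hold unchanged if the null is reduced to $\{Q\in\mathcal Q_\varepsilon:\tau_Q-\hat\omega\in\mathcal F\}$.

One may take $\mathcal F$ to be the polynomials, or the reproducing kernel Hilbert space of a Gaussian kernel. One may also take any probability-one set of paths of a Gaussian process with full support in $C(\mathcal X)$. This is consistent with the Gaussian process bounds of Fawkes et al., which average over the prior and use quantitative assumptions.

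### 3.4 Consequences for Sensitivity Models

A sensitivity model is a family of bands $[a_\gamma,b_\gamma]$ that widen with $\gamma\in[\Gamma_0,\Gamma_1]$, the last of which contains $[\tau^-,\tau^+]$. Indexing the earlier quantities by $\gamma$, define
$$\Gamma_\varepsilon(P)=\inf\{\gamma:v_\gamma(P)\le\varepsilon\},\qquad
\Gamma^*_\varepsilon(P)=\inf\{\gamma:V_\gamma(P)<\varepsilon\ \text{ or }\ \varepsilon_{\max,\gamma}\le\varepsilon\}.$$
An upper bound $\bar C$, computed from almost surely finitely many draws, is **valid** if $\mathbb P_Q(\bar C\ge\Gamma_\varepsilon(Q))\ge1-\alpha$ for all $Q\in\mathcal E$.

**Theorem 3.6.** Every valid bound satisfies $\mathbb P_P(\bar C\ge\Gamma_\varepsilon^*(P))\ge1-\alpha$ for all $P$. If $\mathcal W$ covers $\nu$, there are valid bounds $\bar C_n$, using $n$ participants, with $\mathbb P_P(\bar C_n\to\Gamma_\varepsilon^*(P))\ge1-\alpha$ for all $P$.

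At $\varepsilon=0$, $\Gamma_0^*$ is the parameter at which the band becomes vacuous. This gives the conclusion of Theorem 3.8 of Fawkes et al.

## 4 PSEUDO-OUTCOME CERTIFICATES

The optimal tests above need $\nu$ and are not computationally practical. We now give a simple test for setting A. Participants are i.i.d., their covariate law $\nu$ is unknown, and their propensity $\pi(x)\in[\delta,1-\delta]$ is known, with $\delta>0$. The construction is in the spirit of the dual bounds of Ji et al. (2023).

A **certificate** is a pair of measurable functions $g_0,g_1:\mathcal X\times\mathcal Y\to[0,\bar g]$, with $\bar g<\infty$, such that for every $x$ and every law $\mu$ of $(Y(0),Y(1))$,
$$\mathbb E_\mu[g_0(x,Y(0))+g_1(x,Y(1))]\ge\mathbf 1\{\mathbb E_\mu[Y(1)-Y(0)]\notin[a(x),b(x)]\}.$$
The constant pair $g_0=g_1=1/2$ is a certificate. For a more useful one, choose cut points with $z=z_1-z_0<b$ and $z'=z_1'-z_0'>a$, and set
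$$g_1=\mathbf 1_{G_+}\frac{(y-z_1)_+}{b-z}+\mathbf 1_{G_-}\frac{(z_1'-y)_+}{z'-a},\qquad
g_0=\mathbf 1_{G_+}\frac{(z_0-y)_+}{b-z}+\mathbf 1_{G_-}\frac{(y-z_0')_+}{z'-a}.\tag{2}$$
On $G_+$ the two first terms sum to at least $(Y(1)-Y(0)-z)/(b-z)$. This has mean above one when the mean effect exceeds $b$. The second terms handle the lower edge in the same way. The cut points may depend on $x$ and be fitted on independent data, even confounded data, provided the denominators stay bounded away from zero.

Define the pseudo-outcome
$$\tilde Y_g=\frac{Tg_1(X,Y)}{\pi(X)}+\frac{(1-T)g_0(X,Y)}{1-\pi(X)}.$$

**Proposition 4.1.** For any certificate and any $\nu$, validating when
$$\frac1n\sum_{i=1}^n\tilde Y_{g,i}+\frac{\bar g}{\delta}\sqrt{\frac{\log(1/\alpha)}{2n}}\le\varepsilon$$
has level $\alpha$. There is also a countable list of certificates, depending only on the band and $\mathcal Y$, with the following property. Running the $l$-th at level $\alpha2^{-l}$ and validating if any succeeds gives a level-$\alpha$ test whose power tends to one whenever $V(P)<\varepsilon$.

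Together with Theorem 3.3(1), this shows that the threshold remains exact when the covariate law is unknown.

## 5 EXAMPLES

Throughout, $\hat\omega=\tau_P=0$, the band is $[-h,h]$, and $0<\varepsilon<1$. We assume $\mathcal W$ contains the balanced design with covariate law $\nu$.

### 5.1 Uniform Outcomes

In setting A, let both outcomes be uniform on $\mathcal Y=[-M,M]$ at every $x$, and let $0<h<2M$. Then $D_x$ is uniform on $[-2M,2M]$, so $\mathrm{TM}_x^+(p)=2M(1-p)$ and
$$V(P)=\min\{1,\ 2-h/M\}.$$
If $h\le M$, no fraction of the population can be validated. Validating 95% requires $h>1.95M$.

Under the balanced design, every $Q\in\mathcal Q_\varepsilon$ has $\mathrm{TV}(P_w,Q_w)\ge\int|\tau_Q|\,d\nu/(4M)\ge h\varepsilon/(4M)$. This hardness therefore cannot be obtained by approximating $P$ with null distributions in total variation.

### 5.2 Binary Outcomes

Let $\mathcal Y=\{0,1\}$ and $0<h<1/2$. Suppose both outcomes are $\mathrm{Ber}(q)$ at every $x$, with $q\le1/2$, and $S$ is an independent fair coin. Appendix E gives the following values.

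| Setting | $V(P)$ | Validation is possible iff | $I(P)$ in that case |
|---|---|---|---|
| A or B | $\min\{1,2q/h\}$ | $q<\varepsilon h/2$ | $\mathrm{kl}(q,\varepsilon h/2)$ |
| C | $\min\{1,q/h\}$ | $q<\varepsilon h$ | $\mathrm{kl}(q,(q+\varepsilon h)/2)$ |

For $\varepsilon h/2\le q<\varepsilon h$, knowing the observational law permits validation, while no finite number of records does.

Records can also be decisive. If $Y(0)=Y(1)=S$ is a fair coin, then $V(P)=1$ in setting A. In setting B, $D_x=0$ and so $V(P)=0$.

## 6 CONCLUSION

A trial that covers the population can validate a band on all but a fraction $\varepsilon$ exactly when $V(P)<\varepsilon$. To first order, this takes $\log(1/\alpha)/I(P)$ participants. Without quantitative structure, the deciding factor is how predictable the outcomes are relative to the width of the band.

Our results assume bounded outcomes and continuous covariates, so they exclude designs that repeat a covariate value exactly. The limit in Theorem 3.4(2) is pointwise in $P$, and we have not shown that it can be attained by an efficient algorithm.

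## A Hidden Subgroups

Call $P$ and $Q$ **equivalent** if, for $\lambda$-almost every $x$, they give the same law to $Y(0)$, the same law to $Y(1)$ and, in B and C, the same law to $(S,Y(S))$. In B and C, subtracting the observed part from the law of $Y(t)$ shows that the laws of $(S,Y(t))$ also agree. Equivalent populations therefore generate the same data and have the same $V$.

Let $\mathcal C$ be the set of populations admitting a **split**
$$Q_x=p_+(x)Q_x^++p_-(x)Q_x^-+p_0(x)Q_x^0.$$
Here $Q^+,Q^-,Q^0\in\mathcal E$, the weights are measurable, nonnegative and sum to one, and:

- where $p_+(x)>0$, we have $x\in G_+$ and $\tau_{Q^+}(x)\ge b(x)$;
- where $p_-(x)>0$, we have $x\in G_-$ and $\tau_{Q^-}(x)\le a(x)$;
- $\int(p_++p_-)\,d\nu\ge\varepsilon$.

Taking $p_+=\mathbf 1\{\tau_Q>b\}$ and $p_-=\mathbf 1\{\tau_Q<a\}$ shows that $\mathcal Q_\varepsilon\subset\mathcal C$.

**Lemma A.1.** $V(P)\ge\varepsilon$ if and only if $P$ is equivalent to a member of $\mathcal C$.

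*Proof.* If a probability law $\mu$ on a bounded interval has quantile function $F^{-1}$, and a measure $\mu'\le\mu$ has mass $p$, then
$$\int_0^pF^{-1}\le\int y\,d\mu'\le\int_{1-p}^1F^{-1}.\tag{3}$$

Let $Q\in\mathcal C$, and fix $x$ with $p=p_+(x)>0$. Then $pQ_x^+\le Q_x$. In A, applying (3) to each outcome gives
$$p\,\tau_{Q^+}(x)\le\mathbb E[D_x\mathbf 1\{U>1-p\}].$$
In C, $Q_x^+$ and $Q_x$ share the law $O_x$. Applying (3) to $Y(1)$ given $S=0$ and to $Y(0)$ given $S=1$ gives the same inequality. In B, applying (3) within each stratum gives it with the event $\{U>1-\rho_S\}$, where $\rho_s=pQ_x^+(S=s)/Q_x(S=s)$.

In every case the event has probability $p$. By (3) again, $b(x)\le\tau_{Q^+}(x)\le\mathrm{TM}_x^+(p)$, so $p_+\le r_+$. Symmetrically $p_-\le r_-$. Hence $V(Q)\ge\int(p_++p_-)\,d\nu\ge\varepsilon$.

Conversely, suppose $V(P)\ge\varepsilon$. Using the variables that define $D_x$, form a random law $\Lambda_x$ on $\Xi$.

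- In A, it is the point mass at $(0,F_0^{-1}(1-U),F_1^{-1}(U))$.
- In B, it is the point mass at $(S,F_{0|S}^{-1}(1-U),F_{1|S}^{-1}(U))$.
- In C, it draws the treatment and observed outcome from $O_x$. It sets $Y(1)=F_{1|0}^{-1}(U)$ for untreated units and $Y(0)=F_{0|1}^{-1}(1-U)$ for treated units.

The quantiles lie in $\mathcal Y$ because $\mathcal Y$ is closed. The mean effect under $\Lambda_x$ is $D_x$, and $Q_x=\mathbb E\Lambda_x$ defines a population equivalent to $P$.

Let $U'$ be the rank of $D_x$ with ties broken at random, so that $U'$ is uniform and $D_x=F_{D_x}^{-1}(U')$ almost surely. Put $p_+=r_+$ and $p_-=\min\{r_-,1-r_+\}$. Let $Q_x^+$, $Q_x^-$ and $Q_x^0$ be the conditional means of $\Lambda_x$ on $\{U'>1-p_+\}$, on $\{U'\le p_-\}$ and on the remainder. Components of weight zero may be set to $R_x^+$. All these operations are measurable in $x$.

Tail means are continuous and monotone in $p$. Wherever the corresponding weight is positive, we therefore have $\tau_{Q^+}=\mathrm{TM}_x^+(p_+)\ge b$ and $\tau_{Q^-}=\mathrm{TM}_x^-(p_-)\le a$. Finally $\int(p_++p_-)\,d\nu=V(P)\ge\varepsilon$, so $Q\in\mathcal C$. ∎

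Identify $P$ with the measure $\lambda(dx)P_x(d\xi)$, and use the topology of weak convergence. We need the following standard fact.

**(★)** On nonnegative measures with $x$-marginal at most $\lambda$, the map $\mu\mapsto\int\phi\,d\mu$ is continuous whenever $\phi$ is measurable in $x$, continuous in $\xi$, and satisfies $\int\sup_\xi|\phi|\,d\lambda<\infty$.

Indeed, jointly continuous functions are dense in $L^1(\lambda;C(\Xi))$, so this map is a uniform limit of continuous maps.

**Lemma A.2.** $\mathcal E$ and $\mathcal C$ are convex, compact and metrisable.

*Proof.* By disintegration, a split is the same as a triple of nonnegative measures $\mu_j=\lambda(dx)p_j(x)Q_x^j(d\xi)$ whose $x$-marginals sum to $\lambda$ and which satisfy, for every Borel $H\subset\mathcal X$,
$$\mu_\pm(G_\pm^c\times\Xi)=0,\qquad\int\frac{d\nu}{d\lambda}\,d(\mu_++\mu_-)\ge\varepsilon,$$
$$\int_{H\times\Xi}(y_1-y_0-b)\,d\mu_+\ \ge\ 0\ \ge\ \int_{H\times\Xi}(y_1-y_0-a)\,d\mu_-.$$
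In C we also require $\int_{H\times\Xi}\big(g(s,y_s)-\int g\,dO_x\big)\,d\mu_j=0$ for each $j$ and each continuous $g$.

These constraints are linear, and they are closed by (★). The space $\mathcal X\times\Xi$ is compact and metric, so the triples form a compact convex set. The set $\mathcal C$ is its image under addition. The argument for $\mathcal E$ uses one measure, with only the marginal constraint and the constraint for C. ∎

We will also use the following weights. Let $c_+(x),c_-(x)$ share total weight one equally among those $j\in\{+,-\}$ with $x\in G_j$, and let both be zero if there is no such $j$. Put $c_0=1-c_+-c_-$ and $R^0=R^+$. Then $\int(c_++c_-)\,d\nu=\varepsilon_{\max}$.

## B Hardness of Validation

Let $E_n$ be the event that the test validates within $n$ draws, counting both participants and records. These events increase to $\{\psi=1\}$.

**Lemma B.1.** A level-$\alpha$ test has power at most $\alpha$ at every $Q\in\mathcal C$.

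*Proof.* **Step 1: make the inequalities strict.** Take a split of $Q$ and $\eta\in(0,1)$. Define new weights and components by
$$\tilde p_j\tilde Q^j=(1-\eta)p_jQ^j+\eta c_jR^j,\qquad\tilde Q=\sum_j\tilde p_j\tilde Q^j.$$
Now $\tau_{\tilde Q^+}>b$ where $\tilde p_+>0$, and $\tau_{\tilde Q^-}<a$ where $\tilde p_->0$. Also
$$\int(\tilde p_++\tilde p_-)\,d\nu\ge(1-\eta)\varepsilon+\eta\varepsilon_{\max}>\varepsilon.$$

**Step 2: slice the covariate space.** Divide $[0,1)$ into consecutive intervals $J_j(x)$ of lengths $\tilde p_j(x)$. Let $q_j^k(x)$ indicate that the fractional part of $kx^{(1)}$ lies in $J_j(x)$, where $x^{(1)}$ is the first coordinate. Then
$$\int\phi\,q_j^k\,d\lambda\longrightarrow\int\phi\,\tilde p_j\,d\lambda\quad\text{as }k\to\infty,\text{ for all }\phi\in L^1(\lambda).\tag{4}$$
To see this, it suffices to treat intervals $[0,p(x))$. For constant $p$, the claim is immediate when $\phi$ is the indicator of a box, and it extends to $L^1$ by density. It follows for simple $p$. A general $p$ lies between two simple functions that are uniformly close, which proves the claim for $\phi\ge0$ and hence for all $\phi$.

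The population $Q^{(k)}=\sum_jq_j^k\tilde Q^j$ belongs to $\mathcal E$ and has $v(Q^{(k)})\ge\int(q_+^k+q_-^k)\,d\nu$. By (4), it belongs to $\mathcal Q_\varepsilon$ for all large $k$.

**Step 3: pass to the limit.** Fix $n$, and let the test make unused draws after stopping, so that it always makes $n$ draws. For $\mathbf j\in\{+,-,0\}^n$, let $\mathbb E^{\mathbf j}$ refer to the experiment in which the $i$-th unit is drawn from $\tilde Q^{j_i}$.

Each $X_i$ has a density given the past, so $(X_1,\dots,X_n)$ has a density in this experiment. There is therefore $\phi_{\mathbf j}\in L^1(\lambda^n)$ with $\mathbb E^{\mathbf j}[\mathbf 1_{E_n}g(X_1,\dots,X_n)]=\int g\phi_{\mathbf j}\,d\lambda^n$ for all bounded measurable $g$. Expanding the mixture at each draw gives
$$\mathbb P_{Q^{(k)}}(E_n)=\sum_{\mathbf j}\int\phi_{\mathbf j}(x_1,\dots,x_n)\prod_{i=1}^nq_{j_i}^k(x_i)\,d\lambda^n.$$
The same formula, with $\tilde p$ in place of $q^k$, gives $\mathbb P_{\tilde Q}(E_n)$.

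The functions $\phi_{\mathbf j}$ do not depend on $k$. Approximate each in $L^1$ by finite sums of products $\prod_i\phi_i(x_i)$ and apply (4) to each factor. This gives $\mathbb P_{Q^{(k)}}(E_n)\to\mathbb P_{\tilde Q}(E_n)$, so $\mathbb P_{\tilde Q}(E_n)\le\alpha$.

Since $\tilde Q\ge(1-\eta)Q$, we obtain $(1-\eta)^n\mathbb P_Q(E_n)\le\alpha$. Let $\eta\downarrow0$ and then $n\to\infty$. ∎

**Proof of Theorem 3.3(1).** By Lemma A.1, $P$ generates the same data as some $Q\in\mathcal C$. Apply Lemma B.1. ∎

**Proof of Corollary 3.5.** It suffices to show that level $\alpha$ on the reduced null implies level $\alpha$ on $\mathcal Q_\varepsilon$.

In each setting $\tau^+-\tau^-$ is a positive constant. Given $Q\in\mathcal Q_\varepsilon$, write $\tau_Q=\tau^-+u(\tau^+-\tau^-)$ with $u:\mathcal X\to[0,1]$ measurable. Choose continuous $u_k:\mathcal X\to(0,1)$ converging to $u$ almost everywhere. By density of $\mathcal F$, small uniform perturbations let us also arrange that $\tau_k=\tau^-+u_k(\tau^+-\tau^-)$ satisfies $\tau_k-\hat\omega\in\mathcal F$.

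Where $u_k>u$, mix $Q$ with $R^+$, giving the latter weight $\eta_k=(u_k-u)/(1-u)$. Where $u_k<u$, mix it with $R^-$ using weight $\eta_k=(u-u_k)/u$. Elsewhere put $\eta_k=0$. The resulting population $Q_k\in\mathcal E$ has CATE $\tau_k$, and $\eta_k\to0$ almost everywhere.

The complement of each band is open, so Fatou's lemma gives $\liminf_kv(Q_k)\ge v(Q)>\varepsilon$. For large $k$, therefore,
$$\alpha\ge\mathbb P_{Q_k}(E_n)\ge\mathbb E_Q\Big[\mathbf 1_{E_n}\prod_{i\le n}(1-\eta_k(X_i))\Big].$$
The right side tends to $\mathbb P_Q(E_n)$ by dominated convergence. Let $n\to\infty$. ∎

## C Optimal Tests

### C.1 Duality

Write $\mu f=\int f\,d\mu$. A **bet** is a tuple $\sigma=(w,f,m,g)$. Here $w\in\mathcal W$, and $m\ge0$ is an integer which is zero outside setting B. The functions $f,g$ on $\mathcal X\times\{0,1\}\times\mathcal Y$ are bounded, measurable in $x$ and continuous in $y$. Define
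$$\varphi_\sigma(P,Q)=P_wf-Q_w(e^f-1)+m\big[P_og-Q_o(e^g-1)\big].$$
By (★), this is continuous and affine in each population.

Playing $\sigma$ for one **round** means drawing one participant and $m$ records. The **score** $Z_\sigma$ is the value of $f$ at the participant, plus the sum of $g$ over the records, minus the constant
$$\max_{Q\in\mathcal C}\big[Q_w(e^f-1)+mQ_o(e^g-1)\big].$$
Scores are bounded. Independence of the draws and the inequality $u\le e^{u-1}$ give
$$\mathbb E_Qe^{Z_\sigma}\le1\qquad\text{for all }Q\in\mathcal C.\tag{5}$$
The mean score under $P$ is $\kappa_\sigma(P)=\min_{Q\in\mathcal C}\varphi_\sigma(P,Q)$.

**Lemma C.1.** For every $P$, $I(P)=\sup_\sigma\kappa_\sigma(P)$, and if $I(P)<\infty$ the infimum in (1) is attained in $\mathcal C$. There is a single sequence of bets $\sigma_j$ with $|Z_{\sigma_j}|\le j^{1/4}$ and $\sup_j\kappa_{\sigma_j}(P)=I(P)$ for all $P\in\mathcal E$.

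*Proof.* For probability laws on a compact metric space,
$$\mathrm{KL}(\mu\|\mu')=\sup_f\big[\mu f-\mu'(e^f-1)\big],$$
where $f$ may range over continuous functions or over bounded measurable functions. This is the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3), as one sees by optimising over an additive constant in $f$.

It follows that $\sup_\sigma\varphi_\sigma(P,Q)=\sup_w\mathrm{KL}(P_w\|Q_w)$, except that in B the left side is infinite when $Q_o\ne P_o$. The left side is lower semicontinuous in $Q$. Lemmas A.1 and A.2 therefore give
$$I(P)=\min_{Q\in\mathcal C}\sup_\sigma\varphi_\sigma(P,Q).$$

We exchange the two operations by the argument of Fan (1953). Given finitely many bets $\sigma_i$ and a probability vector $(u_i)$, define a bet $\sigma$ by
$$w=\sum_iu_iw_i,\qquad we^f=\sum_iu_iw_ie^{f_i},\qquad m=\max_im_i,\qquad m(e^g-1)=\sum_iu_im_i(e^{g_i}-1).$$
Set $f=0$ where $w=0$, and $g=0$ if $m=0$. The terms involving $Q$ average exactly. Concavity of the logarithm gives $wf\ge\sum_iu_iw_if_i$ and $mg\ge\sum_iu_im_ig_i$. Hence $\varphi_\sigma\ge\sum_iu_i\varphi_{\sigma_i}$.

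Fix a real $\kappa<I(P)$. The open sets $\{Q:\varphi_\sigma(P,Q)>\kappa\}$ cover $\mathcal C$, so finitely many do, say for $\sigma_1,\dots,\sigma_k$. The image of $\mathcal C$ under $(\varphi_{\sigma_i}(P,\cdot))_{i\le k}$ is compact, convex and disjoint from $(-\infty,\kappa]^k$. A separating hyperplane gives a probability vector $(u_i)$ with $\sum_iu_i\varphi_{\sigma_i}(P,\cdot)>\kappa$ on $\mathcal C$. The combined bet has $\kappa_\sigma(P)>\kappa$. The inequality $\kappa_\sigma(P)\le I(P)$ is immediate, so $I(P)=\sup_\sigma\kappa_\sigma(P)$.

Each $\kappa_\sigma$ is continuous on the compact metric space $\mathcal E$, and $C(\mathcal E)$ is separable. Choose a sequence that is uniformly dense in $\{\kappa_\sigma\}$. Inserting enough copies of a bet with $f=g=0$, whose score is zero, ensures $|Z_{\sigma_j}|\le j^{1/4}$. ∎

### C.2 Proof of Theorem 3.4

**Part 1.** The case $I(P)=\infty$ is trivial. Otherwise let $Q\in\mathcal C$ attain (1). In B, records have the same law under $P$ and $Q$. Each participant contributes conditional divergence at most $I(P)$. The chain rule for the first $n$ steps and data processing give
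$$\mathrm{kl}\big(\mathbb P_P(E_n),\mathbb P_Q(E_n)\big)\le I(P)\,\mathbb E_P[N\wedge n].$$
By Lemma B.1, $\mathbb P_Q(E_n)\le\alpha$. If $I(P)=0$, the two probabilities agree for all $n$, so the power is at most $\alpha$. If the power is $\beta>\alpha$, then for large $n$ the left side is at least $\mathrm{kl}(\mathbb P_P(E_n),\alpha)$, which tends to $\mathrm{kl}(\beta,\alpha)$.

**Part 2.** Use the bets of Lemma C.1 and keep a running total that starts at zero. In epoch $k=1,2,\dots$:

1. Play each of $\sigma_1,\dots,\sigma_k$ for $k$ rounds, leaving the total unchanged.
2. Select the bet with the highest average score in those rounds. Play it for $k^3$ rounds, adding each score to the total.

Let $L_n$ be the total after $n$ rounds of this process, continued indefinitely. Its law does not depend on $\alpha$. The test validates at the first $n$ with $L_n\ge\log(1/\alpha)$.

By (5), $e^{L_n}$ is a nonnegative supermartingale under every $Q\in\mathcal C\supset\mathcal Q_\varepsilon$. Ville's inequality shows that the level is $\alpha$.

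Fix $P$ and $0<\kappa<\kappa'<I(P)$. Choose $j^*$ and $\eta>0$ with $\kappa_{\sigma_{j^*}}(P)=\kappa'+2\eta$. For $k\ge j^*$, the selected bet has mean at least $\kappa'$ unless one of the $k$ averages errs by more than $\eta$. By Hoeffding's inequality, that has probability at most $2k\exp(-\eta^2\sqrt k/2)$.

Let round $n$ fall in epoch $K$, so that $n\asymp K^4$, and take $n$ large. Among the first $n$ rounds, at most $K^3$ are exploratory. At most $K^2$ of the others belong to epochs $k\le\sqrt K$. Except with probability $2K^2\exp(-\eta^2K^{1/4}/2)$, every selection in epochs $\sqrt K<k\le K$ has mean at least $\kappa'$. On that event, the conditional means of the first $n$ increments of $L$ sum to at least
$$\kappa'(n-2K^3)-K^{9/4}\ge\tfrac12(\kappa+\kappa')n.$$
The centred increments are bounded by $2K^{1/4}$. Azuma's inequality gives
$$\mathbb P_P(L_n<\kappa n)\le2K^2\exp\Big(-\frac{\eta^2K^{1/4}}2\Big)+\exp\Big(-\frac{(\kappa'-\kappa)^2n}{32\sqrt K}\Big),$$
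which is summable in $n$.

For $n\ge\log(1/\alpha)/\kappa$, the event $N>n$ implies $L_n<\kappa n$. Thus $\mathbb E_PN\le\log(1/\alpha)/\kappa+O(1)$, where the last term is finite and does not depend on $\alpha$. In particular the power is one. Letting $\alpha\downarrow0$ and then $\kappa\uparrow I(P)$ bounds the upper limit by $1/I(P)$. Part 1 with $\beta=1$ gives the matching lower limit.

**Part 3.** The lower bound is Part 1. For the upper bound, the population $\theta P+(1-\theta)\sum_jc_jR^j$ lies in $\mathcal C$, since $(1-\theta)\varepsilon_{\max}=\varepsilon$. In A and C a round is a single draw, so (5) gives $\mathbb E_Pe^{Z_\sigma}\le1/\theta$ for every bet. In particular $I(P)\le\log(1/\theta)<\infty$.

Repeat one bet with mean $\kappa>0$, with scores $Z_1,Z_2,\dots$, until their sum reaches $\log(1/\alpha)$. This test has level $\alpha$, power one and $\mathbb E_PN<\infty$. Wald's identity and Jensen's inequality give
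$$\kappa\,\mathbb E_PN\le\log\frac1\alpha+\mathbb E_PZ_N\le\log\frac1\alpha+\log\mathbb E_P\sum_{i\le N}e^{Z_i}\le\log\frac{\mathbb E_PN}{\alpha\theta}.$$
So $y=\kappa\,\mathbb E_PN$ satisfies $y-\log y\le\ell_\kappa$, where $\ell_\kappa=\log\frac1{\alpha\theta\kappa}$. In particular $\ell_\kappa\ge1$. Since $\log y\le y/2$, we get $y\le2\ell_\kappa$, and hence $y\le\ell_\kappa+\log(2\ell_\kappa)$. Take bets with $\kappa\to I(P)$. ∎

### C.3 Proof of Theorem 3.3(2)

Suppose $I(P)=0$. By Lemma C.1, some $Q\in\mathcal C$ has $Q_w=P_w$ for every $w\in\mathcal W$, and also $Q_o=P_o$ in B. Using a design that covers $\nu$, the conditional laws that determine $D_x$ agree at $\nu$-almost every $x$. Thus $V(P)=V(Q)\ge\varepsilon$. Consequently $V(P)<\varepsilon$ implies $I(P)>0$, and Theorem 3.4(2) applies. ∎

### C.4 Proof of Theorem 3.6

Truncate $\bar C$ to $[\Gamma_0,\Gamma_1]$ from above. If $\Gamma_\varepsilon^*(P)=\Gamma_0$, the first claim follows from validity. Otherwise fix $\gamma\in[\Gamma_0,\Gamma_\varepsilon^*(P))$. Then $\varepsilon<\varepsilon_{\max,\gamma}$ and $V_\gamma(P)\ge\varepsilon$. If $v_\gamma(Q)>\varepsilon$, nesting gives $\Gamma_\varepsilon(Q)\ge\gamma$. Validating band $\gamma$ when $\bar C<\gamma$ is therefore a level-$\alpha$ test. Theorem 3.3(1) gives $\mathbb P_P(\bar C<\gamma)\le\alpha$. Let $\gamma\uparrow\Gamma_\varepsilon^*(P)$.

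For the converse, consider rational $\gamma\in[\Gamma_0,\Gamma_1]$. Declare $\gamma$ validated from the start if $\varepsilon_{\max,\gamma}\le\varepsilon$. For each other $\gamma$, run the test of Theorem 3.3(2) at a level $\alpha_\gamma>0$, where $\sum_\gamma\alpha_\gamma\le\alpha$. Interleave these tests on a fixed schedule that offers each infinitely many rounds. Let $\bar C_n$ be the infimum of $\Gamma_1$ and the values validated within $n$ rounds. A union bound shows that $\bar C_n$ is valid.

Both $V_\gamma$ and $\varepsilon_{\max,\gamma}$ are nonincreasing in $\gamma$. Almost surely, then, every rational $\gamma>\Gamma_\varepsilon^*(P)$ is eventually validated, and $\lim_n\bar C_n\le\Gamma_\varepsilon^*(P)$. The events $\{\bar C_n\ge\Gamma_\varepsilon^*(P)\}$ decrease in $n$, and each has probability at least $1-\alpha$ by the first claim. So does their intersection. ∎

## D Certificates

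**Proof of Proposition 4.1.** We have $0\le\tilde Y_g\le\bar g/\delta$ and $\mathbb E_Q\tilde Y_g\ge v(Q)$. Hoeffding's inequality gives the level, and a union bound gives the level of the combined test. By the law of large numbers, it remains to find a countable list with $\inf_g\mathbb E_P\tilde Y_g\le V(P)$ for all $P$ and $\nu$.

Start with the constant certificate. For each choice of four rational cut points and an integer $k\ge1$, add the certificate that equals (2) at those $x$ where the denominators in use are at least $1/k$, and equals $1/2$ elsewhere. Enumerate these certificates, beginning with the constant one. Let $\phi_l(x)$ be the mean of $g_0(x,Y(0))+g_1(x,Y(1))$ under $P_x$ for the $l$-th. We claim that
$$\inf_l\phi_l(x)\le\min\{1,\ r_+(x)+r_-(x)\}.\tag{6}$$

Only the case $r_++r_-<1$ needs proof. For $x\in G_+$, take $p\in(r_+,1)$, $z_1=F_1^{-1}(1-p)$ and $z_0=F_0^{-1}(p)$. In setting A, $D_x$ is nondecreasing in $U$, so $z\le\mathrm{TM}_x^+(p)<b$. The two upper-edge terms of (2) have total mean
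$$\frac{p\,(\mathrm{TM}_x^+(p)-z)}{b-z}<p.$$
The lower edge is symmetric. These means are continuous in the cut points, so rational cut points suffice. Letting $p$ decrease to $r_+$, and likewise for $r_-$, proves (6).

By (6) and dominated convergence, $\lim_L\int\min_{l\le L}\phi_l\,d\nu\le V(P)$. For fixed $L$, partition $\mathcal X$ according to which $\phi_l$ is smallest. This partition can be approximated in $\nu$-measure by partitions from the countable algebra generated by rational boxes, and $\phi_1,\dots,\phi_L$ are bounded. The required list therefore consists of all certificates obtained by patching finitely many of those above along a partition from this algebra. ∎

## E Details of the Binary Example

If $D_x$ equals $1$ and $-1$ with probability $q\le1/2$ each, and is zero otherwise, then $\mathrm{TM}_x^+(p)=\min\{p,q,1-p\}/p$. For any half-width $h\in(0,1)$, this gives $\min\{1,r_++r_-\}=\min\{1,2q/h\}$. This is the law of $D_x$ in A and B. In C it is scaled by $1/2$, which replaces $h$ by $2h$. The stated values of $V(P)$ follow.

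For a general $Q\in\mathcal E$, put $q_t(x)=Q_x(Y(t)=1)$ and $\bar q=\frac12\int(q_0+q_1)\,d\nu$. We have $hr_+\le\mathbb E(D_x)_+$. This is at most $q_1$ in A and B, and at most $q_1-q/2$ in C. The same bounds hold for $hr_-$ with $q_0$. Hence $V(Q)\ge\varepsilon$ forces $\bar q\ge q^*$, where $q^*=\varepsilon h/2$ in A and B, and $q^*=(q+\varepsilon h)/2$ in C. When $q<q^*$, data processing under the balanced design gives $I(P)\ge\mathrm{kl}(q,q^*)$.

For equality, keep the observational law of $P$ and give the unobserved outcome event probability $2q^*-q$ in each stratum. In A and B, $D_x$ then equals $1$ and $-1$ with probability $q^*$ each. In C it equals $1/2$ and $-1/2$ with probability $\varepsilon h$ each. In every case $V(Q)=\varepsilon$. Both arms are $\mathrm{Ber}(q^*)$ at every $x$, so $\mathrm{KL}(P_w\|Q_w)=\mathrm{kl}(q,q^*)$ for every design $w$. ∎
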